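\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\MH}{\mathit{MinHom}}
\newcommand{\CSP}{\mathit{CSP}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\uncut}{\mathrm{uncut}}
\begin{document}

\title{The Minimum Cost Homomorphism Problem over $\omega$-Categorical Ramsey Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Let $A$ be a countable set, $\Gamma$ a finite set of relations on $A$, and $R$ a finite set of cost functions, each defined on a relation of $\Gamma$. In the problem $\MH_R(\Gamma)$ one minimizes a weighted sum of such costs over all assignments that satisfy given constraints from $\Gamma$. This is the valued constraint satisfaction problem with both hard and soft constraints. For finite $A$, its classification is known to reduce to that of ordinary CSPs.

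We prove such a reduction for infinite domains, assuming that $\Gamma$ and $R$ are first-order definable in an $\omega$-categorical Ramsey structure. There are two cases. In the first, the optimum is computed by feasibility tests and one linear program, and $\MH_R(\Gamma)$ is polynomial-time Turing equivalent to a CSP over the same structure. In the second, an oracle for $\MH_R(\Gamma)$ gives a constant-factor approximation of Min-UnCut, a task shown to be NP-hard in a recent preprint. Using that result, we obtain P versus NP-hard dichotomies for all valued constraint languages definable in a homogeneous graph, the random partial order, the random tournament, the homogeneous binary branching $C$-relation, or a structure with finitely many unary relations.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem ($\CSP$) asks for an assignment of values to variables that satisfies a list of hard constraints. Its valued version adds soft constraints, which charge a cost, and asks for the cheapest assignment. In many applications the values are time points, leaves of an evolutionary tree, elements of a partial order or vertices of an unknown graph. No finite domain is then large enough for all instances. We study the following problem over a countable domain.

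\begin{definition}
A {\em language} over a countable set $A$ is a pair $(\Gamma,R)$, where $\Gamma$ is a finite set of relations on $A$ and $R$ is a finite set of functions $r:\rho\rightarrow\mathbb{N}$ with $\rho\in\Gamma$. The task $\MH_R(\Gamma)$ is to compute the least measure of a solution, or to report that no solution exists.

\noindent{\bf Instance:} A triple $I=(V,{\sf C},W)$ consisting of
\begin{itemize}
\item a finite set $V$ of variables;
\item a finite set ${\sf C}$ of constraints $C=(s,\rho)$, where $\rho\in\Gamma$ and the scope $s$ is a tuple of variables whose length is the arity of $\rho$;
\item rational weights $w_{Cr}\geq 0$ for $C=(s,\rho)\in{\sf C}$ and $r\in R$ with domain $\rho$.
\end{itemize}

\noindent{\bf Solution:} A map $f:V\rightarrow A$ with $f(s)\in\rho$ for all $(s,\rho)\in{\sf C}$.

\noindent{\bf Measure:} $M_I(f)=\sum_{C=(s,\rho)}\sum_{r}w_{Cr}\,r(f(s))$.
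\end{definition}

The question whether a solution exists is $\CSP(\Gamma)$. Every valued CSP with finitely many rational cost values has the above form, since a cost function that may take the value $\infty$ is, after shifting and scaling, a function $r$ on a relation $\rho$.

For finite $A$ and unary cost functions, $\MH_R(\Gamma)$ was introduced by Takhanov \cite{takext}, following his classification of the minimum cost homomorphism problem \cite{takhan}. His aim was to understand how hard and soft constraints interact. He proved a dichotomy for conservative $\Gamma$ under a condition on $R$, which Uppman later removed \cite{uppman}. The algorithm of \cite{takext} first uses the $\CSP$ to discard values that occur in no solution, and then optimizes over the remaining values. Kolmogorov, Krokhin and Rol\'{\i}nek \cite{kkr} showed that such pruning, followed by a linear program, solves every finite-domain problem not covered by the hardness theorem of Kozik and Ochremiak \cite{ko}. Thus the $\CSP$ dichotomy \cite{bulatov,zhuk} implies the valued one.

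Over infinite domains, $\CSP$ dichotomies are known for the languages definable in many homogeneous structures \cite{phylo,temporal,homgraphs,unary,graphs,poset,smooth}. Much less is known about costs. Bodirsky, Semani\v{s}inov\'a and Lutz \cite{bsl} gave a sufficient condition for hardness and another for tractability, and applied them to resilience problems; see also \cite{digraph}. Bodirsky, Bonnet and Semani\v{s}inov\'a \cite{bbs} classified the valued languages definable in $(\mathbb{Q},<)$. We are not aware of an earlier analogue of the theorem of \cite{kkr} for a general class of infinite structures.

We prove such an analogue for all languages definable in an $\omega$-categorical Ramsey structure. No further condition is placed on the hard constraints or on the costs. We show that $\MH_R(\Gamma)$ is either NP-hard or polynomial-time equivalent to $\CSP(\Gamma^*)$, for a finite set of relations $\Gamma^*$ that has all the symmetries of $(\Gamma,R)$. Each of the infinite-domain $\CSP$ dichotomies cited above therefore extends to optimization. The NP-hardness conclusion relies on the inapproximability of Min-UnCut within any constant factor. This was known under the Unique Games Conjecture \cite{kkmo}, and is proved unconditionally in the recent preprint \cite{uncut}.

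Section 2 contains the preliminaries and the linear program. In Section 3 we introduce a local condition, prove hardness when it fails, and state the main theorem. The proof of that theorem occupies Sections 4--6. Section 7 lists open questions.

\section{Algebraic structure of infinite constraint languages}

All reductions are polynomial-time Turing reductions, and NP-hardness is meant in this sense. We write $\Sol(I)$ for the set of solutions of $I$ and $\opt(I)$ for their least measure. Let $d\geq 1$ be an upper bound on the arities in $\Gamma$.

\begin{definition}
A group $G$ of permutations of $A$ is {\em oligomorphic} if it has finitely many orbits on $A^n$ for each $n$. Give $G$ the topology of pointwise convergence. It is {\em extremely amenable} if each continuous action of $G$ on a nonempty compact Hausdorff space has a fixed point.
\end{definition}

\begin{definition}
We call $(\Gamma,R)$ a {\em Ramsey language} if some oligomorphic, extremely amenable group $G$ preserves every relation of $\Gamma$ and satisfies $r(gt)=r(t)$ for all $r\in R$, $g\in G$ and $t$ in the domain of $r$.
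\end{definition}

A countable structure is $\omega$-categorical exactly when its automorphism group is oligomorphic, and then its invariant relations are the first-order definable ones. By \cite{kpt}, the automorphism group of a homogeneous structure is extremely amenable exactly when its finite substructures have the Ramsey property for embeddings. So a language is Ramsey when its relations, and the finitely many level sets of its cost functions, are first-order definable in an $\omega$-categorical Ramsey structure. See \cite{ramsey} for examples. Every language over a finite set is Ramsey, with $G$ trivial.

From now on we fix a Ramsey language $(\Gamma,R)$ and a group $G$ as above. We shall often use that there are finitely many invariant relations of each arity, and that an invariant function takes finitely many values. Extreme amenability is used only in Section 5.

\begin{definition}
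The set $\Gamma^*$ consists of the relations of $\Gamma$ and all relations
\[
\{(f(x_1),\dots,f(x_j))\mid f\mbox{ is an optimal solution of }J\},
\]
where $J$ is a satisfiable instance, $x_1,\dots,x_j$ are variables of $J$, and $1\leq j\leq 2d$.
\end{definition}

Every permutation preserving $(\Gamma,R)$ preserves $\Gamma^*$. In particular $\Gamma^*$ is finite. The next fact is standard.

\begin{lemma}
\label{star}
$\CSP(\Gamma^*)$ reduces to $\MH_R(\Gamma)$.
\end{lemma}

\begin{proof}
Give weight zero to the constraints from $\Gamma$. Replace each other constraint by a fresh copy of its defining instance $J$, identifying $x_1,\dots,x_j$ with its scope. The original instance is satisfiable if and only if the new instance has a solution whose measure is the sum of the numbers $\opt(J)$.
\qed
\end{proof}

Let $I$ be a satisfiable instance with variables $V$. A {\em sort} is a set $S\subseteq V$ with $|S|\leq 2d$, possibly empty. Its domain is the invariant set
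\[
A_S=\{f|_S\mid f\in\Sol(I)\}.
\]
Let $c_S:A_S\rightarrow\mathbb{Q}$ be the total weighted cost of the constraints whose set of variables is exactly $S$. Then $M_I(f)=\sum_S c_S(f|_S)$, and $c_S=0$ for $|S|>d$.

\begin{definition}
The {\em relaxation} of $I$ asks for a probability distribution $\mu_S$ on the $G$-orbits in $A_S$, for each sort $S$, such that restriction to $S$ maps $\mu_T$ to $\mu_S$ whenever $S\subseteq T$. The least value of $\sum_S\sum_o\mu_S(o)c_S(o)$ is denoted by $\LP(I)$.
\end{definition}

This is a Sherali--Adams relaxation on orbits, with the infeasible orbits removed. It has $O(|V|^{2d})$ variables, and $\LP(I)\leq\opt(I)$.

For a graph $H$, let $\uncut(H)$ be the least number of edges whose removal makes $H$ bipartite. Min-UnCut is the problem of finding such a set of edges. We use two results about it. The first is the only external hardness result that we need for the main theorem.

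\begin{theorem}[\cite{uncut}]
\label{uncuthard}
For every constant $K>1$, approximating Min-UnCut within factor $K$ is NP-hard.
\end{theorem}

\begin{theorem}[\cite{cmm}]
\label{gap}
For all $\ell\geq 2$ and $\delta>0$ there is a graph $H$ with $m>0$ edges and $\uncut(H)\geq m/3$ that has the following property. Its vertex sets of size at most $\ell$ carry distributions of two-colourings, consistent under restriction, for which the expected number of monochromatic edges is at most $\delta m$.
\end{theorem}

\section{Multi-sorted functions and the necessary local condition}

Fix a satisfiable instance $I$. We regard the sets $A_S$ as the domains of a multi-sorted problem. All notions in this section and the next are relative to $I$.

\begin{definition}
A function $\phi:A_{S_1}\times\dots\times A_{S_n}\rightarrow\mathbb{Q}\cup\{\infty\}$ is {\em admissible} if
\begin{itemize}
\item[(a)] there are an instance $J$, maps $x_i$ from $S_i$ to the variables of $J$, and a rational $b$, such that $f\circ x_i\in A_{S_i}$ for all $f\in\Sol(J)$ and
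\[
\phi(t_1,\dots,t_n)=b+\min\{M_J(f)\mid f\in\Sol(J),\ f\circ x_i=t_i\mbox{ for all }i\},
\]
where $\min\emptyset=\infty$; and
\item[(b)] $\phi(f|_{S_1},\dots,f|_{S_n})<\infty$ for every $f\in\Sol(I)$.
\end{itemize}
A relation is {\em definable} if it is the set of minimizers of an admissible function.
\end{definition}

Condition (b) is modelled on the block-finite languages of \cite{kkr}. It implies that a unary admissible function is finite everywhere, and that an admissible function on $A_S\times A_S$ is finite on the diagonal.

Admissible functions are invariant. They are closed under addition of rational constants, multiplication by positive rationals, and minimization over an argument. They are also closed under sums, in which arguments of the same sort may be shared or repeated: take the disjoint union of the instances and identify the corresponding variables. Setting weights of $I$ to zero shows that each $c_S$ is admissible. It also shows that, for any sorts $S_1,\dots,S_n$, the function equal to $0$ on
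\begin{equation}
\label{basic}
\{(f|_{S_1},\dots,f|_{S_n})\mid f\in\Sol(I)\}
\end{equation}
and to $\infty$ elsewhere is admissible. The relations (\ref{basic}) include $A_S$, equality on $A_S$, and the graph of restriction from $A_T$ to $A_S$ for $S\subseteq T$.

Every definable relation is nonempty and is the zero set of a nonnegative admissible function.

\begin{definition}
An {\em atom} of sort $S$ is an inclusion-minimal definable subset of $A_S$. A {\em pattern} of a relation $\sigma\subseteq A_{S_1}\times\dots\times A_{S_n}$ is a tuple of atoms $(P_1,\dots,P_n)$ such that $\sigma$ meets $P_1\times\dots\times P_n$.
\end{definition}

For each atom $P$ we fix an admissible function $u_P\geq 0$ with zero set $P$. Binary relations are composed from left to right.

\begin{lemma}
\label{calculus}
\begin{itemize}
\item[(1)] Projections and nonempty conjunctions of definable relations are definable.
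\item[(2)] If an admissible $\phi$ is finite somewhere on a definable $\sigma$, then the set of minimizers of $\phi$ on $\sigma$ is definable.
\item[(3)] An atom that meets a definable set is contained in it. A unary admissible function $u$ has a constant value $u(P)$ on each atom $P$.
\item[(4)] If a definable $\sigma$ has a tuple with some of its coordinates in prescribed atoms, then $\sigma$ has a pattern with those atoms in those coordinates. In particular, $\sigma$ has a pattern, and the patterns of a projection of $\sigma$ are the projections of its patterns.
\item[(5)] For binary definable $\sigma,\tau$, the pair $(P,P'')$ is a pattern of $\sigma\tau$ if and only if there is an atom $P'$ such that $(P,P')$ is a pattern of $\sigma$ and $(P',P'')$ is a pattern of $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
For (1), minimize over the omitted arguments, or add the defining functions. For (2), take $\phi+N\psi$, where $\psi\geq 0$ has zero set $\sigma$ and $N$ is large. Statement (3) follows from (1), (2) and the minimality of atoms.

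For (4), restrict $\sigma$ to the prescribed atoms. The projection of the result to another coordinate is definable, so it contains an atom. Prescribe this atom too, and continue.

For (5), the forward implication is (4) applied to $\sigma(x,y)\wedge\tau(y,z)$. Conversely, the set of $\sigma$-successors of elements of $P$ and the set of $\tau$-predecessors of elements of $P''$ are definable and meet $P'$. By (3), both contain $P'$.
\qed
\end{proof}

\begin{definition}
A {\em twist} is a definable relation $\sigma\subseteq A_S\times A_S$ whose patterns are exactly $(P,Q)$ and $(Q,P)$, for two distinct atoms $P,Q$. The language $(\Gamma,R)$ satisfies the {\em necessary local condition} if no satisfiable instance has a twist.
\end{definition}

A twist plays the role of an odd cycle in the graph $T_F^R$ of \cite{takext}, and of the condition (MC) in the classification of finite-valued languages \cite{tz}. Here the atoms may be infinite, and a twist need not contain any pair together with its reverse. The next proof deals with this through the net length of walks, a standard tool for digraphs without sources and sinks \cite{bkn}.

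\begin{lemma}
\label{gadget}
If there is a twist of sort $S$, then there are an admissible $\phi\geq 0$ on $A_S\times A_S$ and elements $p,q\in A_S$ with the following properties: $\phi(p,q)=\phi(q,p)=0$, and the zero set of $\phi$, viewed as an undirected graph, has no closed walk of odd length.
\end{lemma}

\begin{proof}
Let $\sigma$ be a twist with atoms $P,Q$. Viewed as an undirected graph, it has no closed walk of odd length. Otherwise the conjunction describing that walk would be definable and would have a pattern, in which $P$ and $Q$ would have to alternate.

By Lemma \ref{calculus}(3), every element of $P$ has a successor and a predecessor in $Q$, and vice versa. Let $B_n$ be the set of elements that both start and end directed walks of length $n$. These sets contain $P\cup Q$, are definable, and decrease with $n$. Hence they are equal to one set $B$ for all large $n$. Each element of $B$ has a successor and a predecessor in $B$. Replace $\sigma$ by $\sigma\cap B^2$.

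Call a composition of copies of $\sigma$ and $\sigma^{-1}$ {\em balanced} if it uses both equally often. Each element of $B$ lies on a two-way infinite directed walk, so balanced compositions are reflexive on $B$. The composition of two of them therefore contains both. They define only finitely many different relations, so one of them, $\varepsilon$, contains all the others. It is a definable equivalence relation on $B$.

Since $\sigma^{-1}\varepsilon\sigma$ and $\sigma\varepsilon\sigma^{-1}$ are balanced, $\sigma$ induces a permutation $g$ of $B/\varepsilon$, and
\[
\varepsilon\sigma^n=\{(t,t')\in B^2\mid [t']=g^n[t]\}.
\]
Only finitely many of these relations are distinct, so $g$ has finite order $2^am$ with $m$ odd. No odd power of $g$ fixes a class, because that would give a closed walk of odd length.

Let $j$ be least such that $g^{m2^j}$ fixes a class. Then $1\leq j\leq a$. Put $h=g^{m2^{j-1}}$. It fixes no class and its order is a power of two. Each odd power of $h$ generates the same group as $h$, and so fixes no class either. On the other hand, $h^2$ fixes some class $[p]$. Choose $q\in h[p]$, and let $\phi\geq 0$ be admissible with zero set $\{(t,t')\in B^2\mid [t']=h[t]\}$. A closed walk of odd length in this set would give a class fixed by an odd power of $h$.
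\qed
\end{proof}

\begin{theorem}
\label{hard}
Suppose that $(\Gamma,R)$ violates the necessary local condition. Then Min-UnCut can be approximated within a constant factor in polynomial time with an oracle for $\MH_R(\Gamma)$. Moreover, $\LP(J)<\opt(J)$ for some satisfiable instance $J$.
\end{theorem}

\begin{proof}
Take $\phi,p,q$ from Lemma \ref{gadget}. The number $\beta=\max\{\phi(p,p),\phi(q,q)\}$ is positive, and it is finite by (b). Let $\alpha$ be the least positive value of $\phi$. Given a graph $H$ without isolated vertices, orient its edges arbitrarily and put
\[
\Phi_H=\sum_{(u,v)\in E(H)}\phi(t_u,t_v).
\]
Gluing copies of one fixed instance for $\phi$ gives, in polynomial time, an instance $J_H$ whose optimum is $\min\Phi_H$ plus a known constant. In any assignment, the edges of cost zero form a bipartite graph. Conversely, each bipartition gives an assignment with values $p$ and $q$. Therefore
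\[
\alpha\cdot\uncut(H)\leq\min\Phi_H\leq\beta\cdot\uncut(H).
\]

To find the edges to remove, go through the edges and double the weight of an edge whenever this leaves the minimum unchanged. A doubling keeps exactly those minimizers in which that edge has cost zero. So a minimizer of the final sum has cost zero on the doubled edges and cost at least $\alpha$ on all the others. The doubled edges form a bipartite graph, and at most $(\beta/\alpha)\uncut(H)$ edges are not doubled.

For the last claim, take $H$ from Theorem \ref{gap} with $\ell=4d$ and $\delta<\alpha/(3\beta)$. For each pair in $\{p,q\}^2$ fix a solution of the instance for $\phi$ that attains the value of $\phi$ on that pair. Each two-colouring of $H$ then gives a solution of $J_H$, in which the value of any variable depends on the colours of at most two vertices. The distributions of Theorem \ref{gap} thus give a solution of the relaxation of $J_H$. Up to the common additive constant, its value is at most $\beta\delta m$, whereas the optimum is at least $\alpha m/3$.
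\qed
\end{proof}

Our main theorem says that twists are the only obstacle.

\begin{theorem}
\label{main}
Let $(\Gamma,R)$ be a Ramsey language. It satisfies the necessary local condition if and only if $\LP(I)=\opt(I)$ for every satisfiable instance $I$. In this case $\MH_R(\Gamma)$ is polynomial-time equivalent to $\CSP(\Gamma^*)$. Otherwise a constant-factor approximation of Min-UnCut reduces to $\MH_R(\Gamma)$, which is then NP-hard by Theorem \ref{uncuthard}.
\end{theorem}

\begin{corollary}
\label{transfer}
Let $\mathbb{B}$ be a countable structure with an $\omega$-categorical Ramsey expansion. Suppose that $\CSP(\Gamma')$ is in P or NP-complete for every finite set $\Gamma'$ of relations first-order definable in $\mathbb{B}$. Then $\MH_R(\Gamma)$ is polynomial-time solvable or NP-hard for every language first-order definable in $\mathbb{B}$. This applies when $\mathbb{B}$ is
\begin{itemize}
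\item the random graph or any other countable homogeneous graph;
\item the random partial order;
\item the random tournament;
\item the homogeneous binary branching $C$-relation, used for phylogeny problems;
\item a structure with finitely many unary relations.
\end{itemize}
\end{corollary}

\begin{proof}
The language is Ramsey, and $\Gamma^*$ is first-order definable in $\mathbb{B}$ because the automorphisms of $\mathbb{B}$ preserve it. Apply Theorem \ref{main}. The listed structures have $\omega$-categorical Ramsey expansions, obtained by adding suitable linear orders and unary relations \cite{ramsey,kpt}. Their $\CSP$ dichotomies are proved in \cite{graphs,homgraphs}, \cite{poset}, \cite{smooth}, \cite{phylo} and \cite{unary}, respectively.
\qed
\end{proof}

The corollary also covers $(\mathbb{Q},<)$ and all finite structures, where it gives the known dichotomies.

\section{Structure of instances without twists}

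We prove two properties of definable relations in an instance without twists: their patterns are determined by pairs of coordinates, and symmetric relations have symmetric patterns. The first lemma holds for every instance. It adapts the study of two-element sets of minimizers in \cite{tz}.

\begin{lemma}
\label{edge}
Let the patterns of a definable relation $\sigma$ be divided into two nonempty classes. Then some definable $\tau\subseteq\sigma$ has exactly two patterns, one from each class.
\end{lemma}

\begin{proof}
Choose a minimal definable $\tau\subseteq\sigma$ having patterns in both classes. Let ${\bf P}=(P_i)$ and ${\bf Q}=(Q_i)$ be any patterns of $\tau$ from the first and the second class. Put $u_{\bf P}(t)=\sum_iu_{P_i}(t_i)$, and define $u_{\bf Q}$ likewise. Both functions are finite everywhere. Let $\tau_\theta$ be the set of minimizers of $(1-\theta)u_{\bf P}+\theta u_{\bf Q}$ on $\tau$. It is definable for rational $\theta\in[0,1]$.

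The two functions take finitely many values. So there are rationals $0=\theta_0<\dots<\theta_m=1$ such that, on each interval $(\theta_j,\theta_{j+1})$, the set $\tau_\theta$ is constant and contained in $\tau_{\theta_j}\cap\tau_{\theta_{j+1}}$. Consecutive sets $\tau_{\theta_j}$ therefore share a pattern. The only pattern of $\tau_0$ is ${\bf P}$, and the only pattern of $\tau_1$ is ${\bf Q}$. Hence, for some $0<j<m$, the set $\tau_{\theta_j}$ has patterns in both classes. By minimality it equals $\tau$.

Thus a combination of $u_{\bf P}$ and $u_{\bf Q}$ with positive coefficients is constant on $\tau$. It follows that the maximizers of $u_{\bf P}$ on $\tau$ are exactly the tuples of $\tau$ in $\prod_iQ_i$. Distinct atoms are disjoint, so ${\bf P}$ determines ${\bf Q}$. As ${\bf Q}$ was arbitrary, $\tau$ has only one pattern in the second class. The same argument applies to the first class.
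\qed
\end{proof}

For the rest of this section, $I$ has no twist.

\begin{theorem}
\label{helly}
Let $\sigma$ be a definable relation of arity $n$ and let $P_1,\dots,P_n$ be atoms. Suppose that for all $i,j$ some $t\in\sigma$ has $t_i\in P_i$ and $t_j\in P_j$. Then $(P_1,\dots,P_n)$ is a pattern of $\sigma$.
\end{theorem}

\begin{proof}
Otherwise take a minimal set of conditions $t_i\in P_i$ that no tuple of $\sigma$ satisfies. It has at least three members. Impose all but three of them, and project to the three remaining coordinates. This gives a counterexample with $n=3$. Among the counterexamples $(\sigma,P_1,P_2,P_3)$ on these sorts, choose one with $\sigma$ minimal. Put
\begin{align*}
B&=\{t\mid\sigma\mbox{ meets }\{t\}\times P_2\times P_3\},\\
Z&=\{t\mid\sigma\mbox{ meets both }\{t\}\times P_2\times A_{S_3}\mbox{ and }\{t\}\times A_{S_2}\times P_3\}.
\end{align*}
Then $\emptyset\neq B\subseteq Z$, both sets are definable, and $P_1\subseteq Z\setminus B$ by Lemma \ref{calculus}(3). Lemma \ref{edge} gives a definable $E\subseteq Z$ containing exactly two atoms, an atom $P'$ disjoint from $B$ and an atom $Q_1\subseteq B$. Restricting the first coordinate of $\sigma$ to $E$ gives a counterexample with atoms $P',P_2,P_3$. By minimality, $\pr_1\sigma\subseteq E$. So $P'=P_1$, the atoms in $\pr_1\sigma$ are exactly $P_1$ and $Q_1$, and $(Q_1,P_2,P_3)$ is a pattern of $\sigma$.

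In the same way, $\pr_i\sigma$ contains exactly two atoms $P_i,Q_i$ for $i=2,3$, and $(P_1,Q_2,P_3)$ and $(P_1,P_2,Q_3)$ are patterns of $\sigma$.

Restrict the third coordinate to $P_3$ and project to the first two. The result has the patterns $(P_1,Q_2)$ and $(Q_1,P_2)$, possibly $(Q_1,Q_2)$, and no others. Let $\sigma_{12}$ be the set of minimizers on this relation of
\[
\frac{u_{P_1}(t_1)}{u_{P_1}(Q_1)}+\frac{u_{P_2}(t_2)}{u_{P_2}(Q_2)}.
\]
Since $\sigma_{12}$ is definable, it has a pattern, so the minimum is $1$. The patterns of $\sigma_{12}$ are therefore exactly $(P_1,Q_2)$ and $(Q_1,P_2)$. Define $\sigma_{23}$ and $\sigma_{31}$ similarly. By Lemma \ref{calculus}(5), the patterns of $\sigma_{12}\sigma_{23}\sigma_{31}$ are exactly $(P_1,Q_1)$ and $(Q_1,P_1)$. This is a twist.
\qed
\end{proof}

For a binary function $\psi$ and atoms $P',P$, let $\psi(P',P)$ denote the minimum of $\psi$ on $P'\times P$. The absence of twists forces a submodular inequality.

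\begin{lemma}
\label{submod}
Let $\sigma$ be a definable binary relation with exactly two patterns $(P',P)$ and $(Q',Q)$, where $P'\neq Q'$ and $P\neq Q$. Then every admissible $\psi$ on the same sorts satisfies
\[
\psi(P',P)+\psi(Q',Q)\leq\psi(P',Q)+\psi(Q',P).
\]
\end{lemma}

\begin{proof}
Write $a=\psi(P',P)$, $b=\psi(P',Q)$, $c=\psi(Q',P)$ and $e=\psi(Q',Q)$, and suppose that $a+e>b+c$. Then $b$ and $c$ are finite, and there is a rational $m$ with $b+c-e<m<a$.

Scaling and shifting $u_{P'}$ or $u_{Q'}$ gives an admissible $u'$ with $u'(P')=0$ and $u'(Q')=m-c$. Similarly there is an admissible $u$ with $u(P)=0$ and $u(Q)=m-b$. On the four pairs of atoms, in the order above, $\psi(x,y)+u'(x)+u(y)$ has the minima
\[
a>m,\qquad m,\qquad m,\qquad e+2m-b-c>m.
\]
These four pairs are all the patterns of $\pr_1\sigma\times\pr_2\sigma$. The minimizers on this product thus form a definable relation $\tau$ whose patterns are exactly $(P',Q)$ and $(Q',P)$. Then $\sigma^{-1}\tau$ is a twist.
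\qed
\end{proof}

The next proof takes the difference of two pinned copies of a binary function as a potential. A related comparison is used in \cite{kz} to order the domain of a conservative finite-valued language. Our binary function may be infinite on most pairs, so we pin its argument by a large finite cost and rely on condition (b).

\begin{theorem}
\label{fixed}
Let $\sigma$ be a definable relation. Let $\Pi$ be a group of permutations of its coordinates that preserves $\sigma$, preserves sorts, and is transitive on the coordinates of each sort. Then $\sigma$ has a pattern in which coordinates of the same sort receive the same atom.
\end{theorem}

\begin{proof}
Passing to a subset, we may assume that $\sigma$ is minimal among the definable relations preserved by $\Pi$. It suffices to show that $\sigma$ has only one pattern, since that pattern is then fixed by $\Pi$.

Suppose it has more. By Lemma \ref{edge}, some definable $\tau\subseteq\sigma$ has exactly two patterns $(P_i)$ and $(Q_i)$. Choose a sort $S$ on which they differ, and let $1,\dots,n$ be the coordinates $i$ of sort $S$ with $P_i\neq Q_i$.

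Let $u$ be an admissible function on $A_S$, and consider the sum of $u(t_i)$ over all coordinates of sort $S$. Its minimizers on $\sigma$ form a definable relation preserved by $\Pi$. So the sum is constant on $\sigma$, and hence
\begin{equation}
\label{balance}
\sum_{i=1}^nu(P_i)=\sum_{i=1}^nu(Q_i).
\end{equation}
We construct two functions that cannot both satisfy (\ref{balance}).

For $1\leq i\leq n$, let $\tau_i=\{(t_i,t_1)\mid t\in\tau\}$. This relation is definable, and its patterns are exactly $(P_i,P_1)$ and $(Q_i,Q_1)$. Let $\phi_i\geq 0$ be admissible with zero set $\tau_i$, and define the admissible functions
\begin{align*}
\chi_i(x,y)&=\min_z\,\bigl(\phi_i(z,x)+\phi_i(z,y)\bigr),\\
\psi(y_0,y_n)&=\min_{y_1,\dots,y_{n-1}}\ \sum_{i=1}^n\chi_i(y_{i-1},y_i).
\end{align*}
The zero set of $\psi$ is the composition of the relations $\tau_i^{-1}\tau_i$, so its patterns are exactly $(P_1,P_1)$ and $(Q_1,Q_1)$.

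All of these functions are finite on the diagonal. If $(x,y)\in\tau_i$, the choice $z=x$ shows that $\chi_i(x,y)<\infty$. Taking $y_0=\dots=y_{i-1}=x$ and $y_i=\dots=y_n=y$ then shows that $\psi(x,y)<\infty$. In particular, $\psi(P_i,P_1)$ and $\psi(Q_i,Q_1)$ are finite for every $i$.

For a large integer $N$, put
\[
v(x)=\min_y\,\bigl(\psi(x,y)+Nu_{P_1}(y)\bigr),\qquad
w(x)=\min_y\,\bigl(\psi(x,y)+Nu_{Q_1}(y)\bigr).
\]
These are admissible functions on $A_S$. Let $X$ be an atom of sort $S$. If $\psi(X,P_1)$ is finite, then $v(X)=\psi(X,P_1)$ for all large $N$. Otherwise $v(X)$ tends to infinity with $N$. The same holds for $w(X)$ and $\psi(X,Q_1)$. Consequently, for large $N$ and every $i$,
\begin{equation}
\label{monotone}
v(P_i)+w(Q_i)\leq v(Q_i)+w(P_i).
\end{equation}
Indeed, the left side equals the finite number $\psi(P_i,P_1)+\psi(Q_i,Q_1)$. The right side either tends to infinity, or equals $\psi(Q_i,P_1)+\psi(P_i,Q_1)$, in which case Lemma \ref{submod} applies to $\tau_i$ and $\psi$.

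For $i=1$ the left side of (\ref{monotone}) is zero and the right side is positive. Summing (\ref{monotone}) over $i$ therefore gives a strict inequality. But (\ref{balance}), applied to $v$ and to $w$, says that the two sums are equal.
\qed
\end{proof}

\section{Finitely supported solutions of the relaxation}

Theorem \ref{fixed} concerns relations with finitely many coordinates. To apply it, we must replace distributions on orbits by distributions on finitely many actual tuples.

\begin{definition}
A {\em finite local distribution} for $I$ is a family $\lambda=(\lambda_S)$ of finitely supported probability distributions on the sets $A_S$, such that restriction to $S$ maps $\lambda_T$ to $\lambda_S$ whenever $S\subseteq T$. Its cost is $c(\lambda)=\sum_S\sum_t\lambda_S(t)c_S(t)$.
\end{definition}

The following theorem does not need the local condition. Its proof makes a dual solution invariant under $G$. The dual variables may be unbounded, so we reduce them modulo $1$ to obtain a compact space. The use of extreme amenability to make an object invariant is familiar from the theory of canonical functions \cite{bpt}; compare also Evans's work on permutation modules \cite{evans}.

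\begin{theorem}
\label{finite}
For every satisfiable instance $I$ of a Ramsey language, $\LP(I)$ is the infimum of the costs of the finite local distributions for $I$.
\end{theorem}

\begin{proof}
Let $m$ be this infimum. Passing from tuples to their orbits shows that $\LP(I)\leq m$. For the converse, subtract $m$ from $c_\emptyset$. Now every finite local distribution has nonnegative cost, and we must show that $\LP(I)\geq 0$.

Let $U$ be the real vector space of families $\lambda=(\lambda_S)$ of finitely supported functions $\lambda_S:A_S\rightarrow\mathbb{R}$. Let $U_+$ be the cone of nonnegative families. Let $U_0$ be the kernel of the linear map
\[
\partial\lambda=\bigl(\lambda_T|_S-\lambda_S\bigr)_{S\subsetneq T},
\]
where $\lambda_T|_S$ is the marginal of $\lambda_T$ on $A_S$. Every nonzero element of $U_0\cap U_+$ is a positive multiple of a finite local distribution. So the linear functional $c$ is nonnegative on $U_0\cap U_+$.

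Each $f\in\Sol(I)$ gives an element $\delta_f\in U_0\cap U_+$, with unit mass at $f|_S$ for every $S$. Every tuple of every $A_S$ extends to a solution. Hence any element of $U$ becomes nonnegative after adding suitable multiples of finitely many $\delta_f$, that is, $U=U_0+U_+$. Under this hypothesis, the extension theorem of M.~Riesz says that a linear functional on $U_0$ that is nonnegative on $U_0\cap U_+$ extends to a linear functional on $U$ that is nonnegative on $U_+$. Let $g$ be such an extension of $c|_{U_0}$. It is given by functions $g_S:A_S\rightarrow[0,\infty)$. They are bounded, because for $f\in\Sol(I)$ we have
\[
g_S(f|_S)\leq g(\delta_f)=c(\delta_f)\leq C,\qquad\mbox{where }C=1+\sum_T\max|c_T|.
\]

The functional $c-g$ vanishes on the kernel of $\partial$, so it factors through $\partial$. Thus there are functions $y_{ST}:A_S\rightarrow\mathbb{R}$, for $S\subsetneq T$, such that for all sorts $T$ and all $t\in A_T$,
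\[
c_T(t)-g_T(t)=\sum_{S\subsetneq T}y_{ST}(t|_S)-\sum_{T'\supsetneq T}y_{TT'}(t).
\]

Let $\mu$ be a rational optimal solution of the relaxation, with common denominator $n$. Let $s$ be the number of sorts, and choose $\theta>0$ with $n\theta(s+1)C<1$. Let $Y$ be the set of all families of functions $g_T:A_T\rightarrow[0,C]$ and $z_{ST}:A_S\rightarrow\mathbb{R}/\mathbb{Z}$ that satisfy, for all $T$ and $t\in A_T$,
\begin{equation}
\label{modone}
\theta\bigl(c_T(t)-g_T(t)\bigr)\equiv\sum_{S\subsetneq T}z_{ST}(t|_S)-\sum_{T'\supsetneq T}z_{TT'}(t)\pmod 1.
\end{equation}
The set $Y$ is nonempty, as we may take $z=\theta y$ modulo $1$. Each equation involves finitely many coordinates, so $Y$ is closed in a product of compact spaces. The group $G$ acts on this product by permuting coordinates. The action is continuous because stabilizers of tuples are open, and it preserves $Y$ because the $c_T$ are invariant. By extreme amenability, $Y$ contains a point $(g,z)$ all of whose functions are constant on orbits.

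For this point, multiply (\ref{modone}) at each orbit $o\subseteq A_T$ by the integer $n\mu_T(o)$, and sum over $T$ and $o$. The right sides cancel because $\mu$ is consistent under restriction. Hence
\[
n\theta\sum_T\sum_o\mu_T(o)\bigl(c_T(o)-g_T(o)\bigr)
\]
is an integer. Its absolute value is at most $n\theta(s+1)C<1$, so it is zero. Therefore $\LP(I)=\sum_T\sum_o\mu_T(o)g_T(o)\geq 0$.
\qed
\end{proof}

\section{Proof of Theorem \ref{main}}

If the necessary local condition fails, all the claims follow from Theorems \ref{hard} and \ref{uncuthard}. Suppose that it holds, and let $I$ be a satisfiable instance. The symmetric construction in the next lemma is a version of the one that relates linear programming to symmetric fractional polymorphisms \cite{ktz}.

\begin{lemma}
\label{round}
Every finite local distribution $\lambda$ for $I$ satisfies $c(\lambda)\geq\opt(I)$.
\end{lemma}

\begin{proof}
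The finite local distributions supported within the support of $\lambda$ form a rational polytope. So we may assume that $\lambda$ is rational, with common denominator $n$. Let $L_S$ be the finite set of sequences $a=(a_1,\dots,a_n)\in A_S^n$ in which each $t\in A_S$ occurs exactly $n\lambda_S(t)$ times. If $S\subseteq T$ and $a\in L_T$, then the termwise restriction $a|_S$ belongs to $L_S$.

Introduce an argument $t_{S,a}$ of sort $S$ for every sort $S$ and every $a\in L_S$. Define
\[
\Phi(t)=\sum_S\frac{1}{|L_S|}\sum_{a\in L_S}c_S(t_{S,a})
\]
if $t_{T,a}|_S=t_{S,a|_S}$ for all $S\subseteq T$ and $a\in L_T$, and put $\Phi(t)=\infty$ otherwise. This function is admissible, since the $c_S$ are admissible and the restriction conditions are relations of the form (\ref{basic}).

The assignment $t_{S,a}=a_1$ satisfies the restriction conditions. For a uniformly random $a\in L_S$, the tuple $a_1$ has distribution $\lambda_S$. So this assignment has value $c(\lambda)$, and $\min\Phi\leq c(\lambda)$.

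The symmetric group on $\{1,\dots,n\}$ permutes the arguments of $\Phi$ by reordering the sequences $a$. It preserves $\Phi$ and is transitive on each $L_S$. Apply Theorem \ref{fixed} to the set of minimizers of $\Phi$. We obtain atoms $P_S$ and a minimizer $t$ with $t_{S,a}\in P_S$ for all $S$ and $a$. Each $c_S$ is constant on $P_S$, so
\[
\sum_Sc_S(P_S)=\min\Phi\leq c(\lambda).
\]

Let $S$ and $S'$ be sorts of size at most $d$. Then $T=S\cup S'$ is a sort. For any $a\in L_T$, the tuple $t_{T,a}$ lies in $A_T$ and so extends to a solution $f$ of $I$. This solution has $f|_S\in P_S$ and $f|_{S'}\in P_{S'}$. Thus Theorem \ref{helly} applies to the relation (\ref{basic}) formed from all sorts of size at most $d$. It gives a single $f\in\Sol(I)$ with $f|_S\in P_S$ for all these sorts. The other sorts carry no cost, so $M_I(f)=\sum_Sc_S(P_S)\leq c(\lambda)$.
\qed
\end{proof}

Lemma \ref{round} and Theorem \ref{finite} give $\LP(I)=\opt(I)$. By Lemma \ref{star}, it remains to compute this number with an oracle for $\CSP(\Gamma^*)$. The oracle need not reveal the sets $A_S$ themselves, because single orbits need not belong to $\Gamma^*$. We use smaller sets instead.

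Order the variables, so that subsets of $A^S$ become relations of arity $|S|$. Call the inclusion-minimal nonempty members of $\Gamma^*$ {\em cells}. For a nonempty sort $S$, let $B_S$ be the union of the cells of arity $|S|$ that meet $A_S$, and put $B_\emptyset=A_\emptyset$.

The gluing in Lemma \ref{star} shows the following. If the optimal solutions of an instance are restricted by constraints from $\Gamma^*$, and some solutions remain, then their projection to between $1$ and $2d$ variables belongs to $\Gamma^*$. This has two consequences.

First, $B_S\subseteq A_S$. Indeed, apply the observation to $I$ with all weights zero. The intersection of $A_S$ with a cell that meets it belongs to $\Gamma^*$, and hence is the whole cell.

Second, some optimal solution $f$ of $I$ has $f|_S\in B_S$ for every $S$. To see this, start with all optimal solutions and treat the nonempty sorts one at a time. The projection of the current solutions to $S$ contains a cell. Keep only the solutions whose restriction to $S$ lies in that cell.

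Now restrict the relaxation to the orbits in the sets $B_S$. By the first consequence its value is at least $\LP(I)$, and by the second it is at most $\opt(I)$. So its value is $\opt(I)$.

The algorithm is as follows. Ask the oracle whether $I$ is satisfiable. If it is, ask for every nonempty sort $S$ and every cell of arity $|S|$ whether $I$ stays satisfiable when that cell is imposed on $S$. These $O(|V|^{2d})$ queries determine the sets $B_S$. Then solve the restricted linear program. The orbits of arity at most $2d$, their restrictions and costs, and the cells containing them form a fixed finite table, so the running time is polynomial. This completes the proof of Theorem \ref{main}.
\qed

\section{Directions for further work}

Three questions are left open by our proof.

1. Does Theorem \ref{main} hold for every language with an oligomorphic group of symmetries? The Ramsey assumption enters only through Theorem \ref{finite}. It cannot always be met by passing to an expansion, since some $\omega$-categorical structures have no $\omega$-categorical Ramsey expansion \cite{ehn}.

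2. Our local condition quantifies over all instances. We do not know whether it is decidable for languages given by formulas over a finitely bounded homogeneous Ramsey structure. Nor have we shown that the resulting dichotomies agree with the conditions of \cite{bsl}, which use pp-constructions and fractional polymorphisms.

3. For finite domains, the hard case follows from gadget reductions alone \cite{kkr,ko}. It would be interesting to derive NP-hardness from a twist over an infinite domain without using the inapproximability of Min-UnCut.

\end{document}
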